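# Nearly Linear Time Preconditioners for Stabilized Coupled Systems and Multiple-Network Poroelasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sparse block matrices $\mathcal A$ with positive definite symmetric part whose off-diagonal blocks satisfy $\|\mathcal A_{ij}\|\le w_{ij}$, where $\sum w_{ij}|x_i-x_j|^2\le\beta(\mathcal Ax,x)$. For every such matrix with $m$ blocks of fixed size, a randomized construction gives, with high probability, a preconditioner that halves the error. In exact arithmetic it costs $O(\beta m)$ operations, up to logarithmic factors in $m$ and in the ratio of the weights. No symmetry, diagonal dominance or inf-sup condition is required. The result applies to coercive, stabilized $\mathbb P_1$ discretizations of coupled systems on shape-regular meshes of arbitrary domains. For clamped poroelasticity with bounded elastic contrast, lumped storage and any fixed number of fluid networks, we obtain nearly linear complexity in two cases: rough Biot tensors with bounded permeability contrast, and constant Biot tensors with diagonal storage and scalar permeabilities of any contrast.

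## 1 Introduction

A linearly elastic solid permeated by $n_p$ fluid networks, occupying a bounded domain $\Omega\subset\mathbb R^d$, $d=2,3$, is described by

$$-\operatorname{div}\Big(\mathbb C\varepsilon(\boldsymbol u)-\sum_a p_a\boldsymbol\alpha_a\Big)=\boldsymbol g,\tag{1}$$

$$\partial_t\Big(\boldsymbol\alpha_a:\varepsilon(\boldsymbol u)+\sum_b c_{ab}p_b\Big)-\operatorname{div}(K_a\nabla p_a)+\sum_b\xi_{ab}(p_a-p_b)=f_a,\qquad 1\le a\le n_p.\tag{2}$$

Here $\boldsymbol u$ is the displacement, $\varepsilon(\boldsymbol u)$ the strain and $\mathbb C$ the elasticity tensor. Network $a$ has pressure $p_a$, Biot tensor $\boldsymbol\alpha_a$ and conductivity $K_a$. The storage matrix $(c_{ab})$ is symmetric positive semidefinite, and $\xi_{ab}=\xi_{ba}\ge0$ are transfer coefficients. Biot's classical model has $n_p=1$ and $\boldsymbol\alpha_1=I$.

Robust solvers for such systems are usually derived from a stability estimate [15, 17]. Adler, Gaspar, Hu, Rodrigo and Zikatanov [2] did this for the stabilized discretization [20] of the classical model, obtaining norm-equivalent and field-of-values-equivalent (FOV-equivalent) block preconditioners. Other formulations and multiple networks are treated in [3, 8, 14]. Each new coupling needs its own Schur complement approximation, and the bounds depend on an inf-sup constant. That constant degenerates with the geometry (see [25] for a remedy in periodic domains), and it can vanish for anisotropic Biot tensors. Notay's algebraic analysis of Stokes multigrid [19] takes a different route, but it concerns two grids.

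A second line of work gives algebraic guarantees. Nearly linear time solvers are known for graph Laplacians [9, 12, 23], scalar finite-element matrices [4], Hermitian block diagonally dominant matrices [10] and Eulerian directed Laplacians [6]. These classes do not contain discretizations of (1)–(2). Moreover, some slightly larger classes are as hard as general linear systems [13].

We show that the dissipation supplied by the stabilization is enough on its own. Theorem 1 gives a nearly linear time solver for all positive definite block matrices that satisfy condition (6) below with a bounded constant. The condition constrains only the size of the off-diagonal blocks, and it includes Eulerian Laplacians as a scalar special case. Corollary 1 transfers this to general stabilized systems, and Theorem 2 treats the two poroelastic cases in the abstract.

Several ingredients are borrowed. Scaling up a low-stretch tree and sampling the remaining edges is due to Koutis, Miller and Peng [9], and cutting a tree into pieces of bounded stretch goes back to [23]. Kyng, Meierhans and Probst Gutenberg [11] showed that added dissipation permits crude approximation of a directed Laplacian, in particular on expanders. Our cycle uses Tseng's correction step [24], with averaging as in the mirror-prox and sliding methods [16, 18]. The estimate (11) is the elementary bound on the Lévy area of a path.

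Section 2 presents the discretization and the graph algorithms that we use. Section 3 proves the algebraic theorem, Section 4 applies it to finite elements, and Section 5 concludes.

## 2 Stabilized Formulation

### 2.1 Finite-Element Method

Let $\Omega$ be a connected polytope with a conforming, shape-regular simplicial mesh of $N$ vertices. An element $\omega$ has diameter $h_\omega\in[h_{\min},h]$. All fields are continuous and piecewise linear. As in [2], the displacement vanishes on $\partial\Omega$ and the stabilization uses the global mesh size $h$. Each pressure vanishes on a prescribed, possibly empty, set of boundary vertices.

The coefficients are symmetric, bounded and measurable, with $K_a\succeq0$ and

$$2\mu|\varepsilon|^2\le\mathbb C\varepsilon:\varepsilon\le2\kappa\mu|\varepsilon|^2,\qquad\|\boldsymbol\alpha_a\|\le1.\tag{3}$$

A backward Euler step of length $\tau$, with the pressure stabilization of [5, 20], gives for $x=(\boldsymbol u,p)$ and $y=(\boldsymbol v,q)$

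$$\begin{aligned}(\mathcal Ax,y)={}&(\mathbb C\varepsilon(\boldsymbol u),\varepsilon(\boldsymbol v))+\sum_a\big((\tau K_a+\eta h^2I)\nabla p_a,\nabla q_a\big)+\sum_i q(i)^TS_i\,p(i)\\&+\sum_a\Big[(\boldsymbol\alpha_a:\varepsilon(\boldsymbol u),q_a)-(p_a,\boldsymbol\alpha_a:\varepsilon(\boldsymbol v))\Big].\end{aligned}\tag{4}$$

Here $\eta=\delta/\mu$ with $\delta>0$. The positive semidefinite matrix $S_i$ collects the storage and transfer terms, lumped at vertex $i$. The second line of (4) is skew-symmetric. We assume that the first line is positive definite, as it is when every pressure has a Dirichlet vertex.

**Remark 1.** The analysis in [2] rests on an inequality of the form

$$\sup_{\boldsymbol v}\frac{(\boldsymbol\alpha:\varepsilon(\boldsymbol v),q)}{\|\boldsymbol v\|_1}\ge\gamma\|q\|-Ch\|\nabla q\|.$$

For $\boldsymbol\alpha=e_1e_1^T$, this cannot hold with $\gamma>0$ and $C$ independent of $h$. Letting $h\to0$ would give $\|\partial_1q\|_{H^{-1}}\ge\gamma\|q\|$ for all $q\in C_c^\infty(\Omega)$. This fails for $q=\chi\sin(jx_2)$ with a fixed cutoff $\chi$ and large $j$.

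### 2.2 Graph Algorithms

Fix a connected graph with vertex set $V$, $m\ge1$ edges and weights $w_e>0$, and put $U=\max w_e/\min w_e$. Each vertex carries a vector $x_i\in\mathbb R^s$. Laplacians act componentwise:

$$(Lx,x)=\sum_{e=\{i,j\}}w_e|x_i-x_j|^2.$$

For symmetric $W\succeq0$, we write $\|x\|_W^2=(Wx,x)$, and $[X]_W$ is the least $c$ such that

$$|(Xx,y)|\le c\|x\|_W\|y\|_W\quad\text{for all }x,y.$$

A matrix is *supported* on a set if its other rows and columns vanish.

The notation $\tilde O$ hides powers of $\log(2mU)$, and costs count exact arithmetic operations. "With high probability" means with probability at least $1-(2m)^{-c}$, for any fixed $c$. The randomized routines below can all be run with this guarantee at the price of logarithmic factors.

**(G1) Low-stretch trees** [1]. For a spanning tree $T$, let $\operatorname{st}(e)=w_e\sum_t1/w_t$, summed over the tree path joining the ends of $e$. A tree with $\Theta:=\sum_e\operatorname{st}(e)=\tilde O(m)$ can be found in time $\tilde O(m)$. We fix such a tree, root it, and denote its Laplacian by $L_T$. The Cauchy–Schwarz inequality gives $L_T\preceq L\preceq\Theta L_T$.

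**(G2) Sampling** [9, 22]. For $k\ge1$ and $0<\theta<1$, sampling edges according to their stretch gives a Laplacian $\tilde L$ with $\tilde O(1+\theta^{-2}\Theta/k)$ edges and $[\tilde L-L]_{L+kL_T}\le\theta$. This takes time $\tilde O(\theta^{-2}m)$.

**(G3) Expander decomposition** [21]. In time $\tilde O(m)$, the vertices of an unweighted graph with at most $m$ edges can be partitioned so that at most half of its edges are cut and each part induces a subgraph $X$ of conductance at least $\phi=c/\log^3(2m)$. If $\bar x$ is the degree-weighted mean on $X$, Cheeger's inequality gives

$$\sum_{i\in X}\deg_X(i)|x_i-\bar x|^2\le2\phi^{-2}\sum_{\{i,j\}\in X}|x_i-x_j|^2.\tag{5}$$

**(G4) Approximate Cholesky factorization** [12]. For a connected Laplacian $P$ with $m'$ edges, one can compute a factored matrix $\hat P$ with $\frac12P\preceq\hat P\preceq\frac32P$. Both the construction and an application of the pseudoinverse $\hat P^+$ cost $\tilde O(m')$.

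**(G5) Partial factorization** [7, Sects. 2.2 and 5]. Any prescribed vertices of such a $P$ can be eliminated in time $\tilde O(\theta^{-2}m')$. The result is a partial Cholesky factorization of a matrix spectrally within a factor $e^{\pm\theta}$ of $P$. Its remainder is a Laplacian with $\tilde O(\theta^{-2}n')$ edges on the $n'$ remaining vertices.

## 3 Robust Preconditioners for Dissipative Systems

**Theorem 1.** *Let $\mathcal A=(\mathcal A_{ij})_{i,j\in V}$ have real $s\times s$ blocks, with off-diagonal blocks only on the edges of the graph. Suppose that $\mathcal H=\frac12(\mathcal A+\mathcal A^T)$ is positive definite and that, for a given $\beta\ge1$,*

$$\|\mathcal A_{ij}\|,\ \|\mathcal A_{ji}\|\le w_e\quad\text{for }e=\{i,j\},\qquad L\preceq\beta\mathcal H.\tag{6}$$

*Then $\tilde O(s^3m)$ operations produce, with high probability, a linear operator $\mathcal M$ such that*

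$$\|x-\mathcal M\mathcal Ax\|_{\mathcal H}\le\tfrac12\|x\|_{\mathcal H}\quad\text{for all }x.\tag{7}$$

*One application of $\mathcal M$ costs $\tilde O(\beta s^2m)$ operations.*

Thus $\mathcal M$ is FOV-equivalent to $\mathcal A$ in the $\mathcal H$ inner product, with constants $\frac12$ and $\frac32$. Richardson's iteration reaches relative error $\epsilon$ in $\lceil\log_2(1/\epsilon)\rceil$ steps. The diagonal blocks, including their skew parts, may be arbitrarily large.

The proof builds a sequence of increasingly dissipative matrices, ending with one that can be factored exactly. The change at level $\ell$ has size about $2^\ell$ but involves only about $m/2^\ell$ vertices. We first show that a W-cycle can undo these changes with losses that add over the levels instead of multiplying.

### 3.1 A W-Cycle with Memory

Let $\mathcal A_0=\mathcal A$ have positive definite symmetric part $\mathcal H$. Consider further matrices $\mathcal A_1,\dots,\mathcal A_J$ and put $E_\ell=\mathcal A_{\ell+1}-\mathcal A_\ell$. Assume that there are symmetric $G_\ell\succeq0$ with

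$$[E_\ell-G_\ell]_{G_\ell}\le1,\qquad G_\ell\preceq\rho\,2^\ell\mathcal H,\qquad0\le\ell<J.\tag{8}$$

The first condition implies $(E_\ell x,x)\ge0$ and $\operatorname{range}E_\ell\subseteq\operatorname{range}G_\ell$. In particular, every $\mathcal A_\ell$ has positive definite symmetric part.

Each level keeps a vector $z_\ell$ between calls. Define $\operatorname{Cycle}(J,r)=\mathcal A_J^{-1}r$. For $\ell<J$, define $\operatorname{Cycle}(\ell,r)$ as follows.

1. Set $r'=r+E_\ell z_\ell$.
2. Call $\operatorname{Cycle}(\ell+1,r')$ twice in succession, and let $x$ be the mean of the two results.
3. Replace $z_\ell$ by $z_\ell+G_\ell^+E_\ell(x-z_\ell)$, and return $x$.

To compute $\mathcal Mb$, set all $z_\ell=0$ and average the results of $\nu=\lceil2J\rho\rceil$ successive calls of $\operatorname{Cycle}(0,b)$.

**Lemma 1.** *Under (8), the operator $\mathcal M$ satisfies (7).*

*Suppose also that $E_\ell$ and $G_\ell$ are supported on nested index sets $I_0\supseteq I_1\supseteq\cdots$, where $I_0$ contains all indices. Let $\mathcal A_J=\mathsf L\mathsf U$ be a block triangular factorization in an ordering that makes every $I_\ell$ a trailing segment. Let $c_\ell\ge1+|I_\ell|$ bound the cost of applying $E_\ell$, $G_\ell^+$, and the inverses of the $I_\ell\times I_\ell$ blocks of $\mathsf L$ and $\mathsf U$. Then applying $\mathcal M$ costs $O(\nu\sum_\ell2^\ell c_\ell)$.*

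*Proof.* Let $x^*=\mathcal A^{-1}b$ and define

$$\Phi_J=0,\qquad\Phi_\ell=\|z_\ell-x^*\|_{G_\ell}^2+\tfrac12\Phi_{\ell+1}.$$

We claim that any call of $\operatorname{Cycle}(\ell,r)$ with result $x$ satisfies

$$2(\mathcal A_\ell x-r,\,x-x^*)\le\Phi_\ell^{\rm before}-\Phi_\ell^{\rm after}.\tag{9}$$

Both sides vanish for $\ell=J$. Assume (9) at level $\ell+1$. The function $x\mapsto(\mathcal A_{\ell+1}x-r',x-x^*)$ is convex, so averaging over the two calls gives

$$2(\mathcal A_{\ell+1}x-r',\,x-x^*)\le\tfrac12\big(\Phi_{\ell+1}^{\rm before}-\Phi_{\ell+1}^{\rm after}\big).$$

Let $z$ and $z'$ be the old and new values of $z_\ell$, and write $G=G_\ell$. Then

$$\mathcal A_\ell x-r=\mathcal A_{\ell+1}x-r'-G(z'-z),$$

and

$$-2(G(z'-z),x-x^*)=\|z-x^*\|_G^2-\|z'-x^*\|_G^2+\|z'-x\|_G^2-\|z-x\|_G^2.$$

Since $G(z'-x)=(E_\ell-G)(x-z)$, condition (8) gives $\|z'-x\|_G\le\|z-x\|_G$. This proves (9).

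For $\ell=0$ and $r=b$, the left side of (9) is $2\|x-x^*\|_{\mathcal H}^2$. Summing over the $\nu$ calls and using convexity, we obtain

$$\|\mathcal Mb-x^*\|_{\mathcal H}^2\le\frac1{2\nu}\sum_{\ell<J}2^{-\ell}\|x^*\|_{G_\ell}^2\le\frac{J\rho}{2\nu}\|x^*\|_{\mathcal H}^2\le\frac14\|x^*\|_{\mathcal H}^2.$$

To implement the cycle, pass $\mathsf L^{-1}r$ and return $\mathsf Ux$. At level $J$ these vectors coincide. The vector $\mathsf L^{-1}E_\ell z_\ell$ vanishes outside $I_\ell$ and is computed from the trailing block of $\mathsf L$. By induction, the input and output of a call at level $\ell$ agree outside $I_\ell$, so only their entries in $I_\ell$ need to be passed. Step 3 uses only $x|_{I_\ell}$, which is recovered from the trailing block of $\mathsf U$. Hence each of the $\nu2^\ell$ calls at level $\ell$ costs $O(c_\ell)$, excluding its recursive calls. ∎

### 3.2 Compression of the Coupling

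We call a matrix *tree-sparse* if its off-diagonal blocks lie on edges of $T$. We call a vertex set *closed* if it contains the lowest common ancestor of any two of its elements. Taking the closure at most doubles the size of a set.

**Lemma 2.** *Let $\mathcal A$ be any block matrix on the graph that satisfies the bounds on $\mathcal A_{ij}$ in (6). There are a splitting $\mathcal A=\mathcal T+\mathcal C$, with $\mathcal T$ tree-sparse, and a number $\Lambda=\tilde O(1)$ with the following property. For every $k\ge1$, there is a matrix $\mathcal C^{(k)}$, supported on a set $Z$ of at most $8\Theta/k$ vertices, such that*

$$[\mathcal C-\mathcal C^{(k)}]_{L+kL_T}\le\Lambda.\tag{10}$$

*With high probability, $\mathcal C^{(k)}$ is constructed in time $\tilde O(s^2m)$ and can be applied in time $\tilde O(s^2|Z|)$. It is zero if $k\ge4\Theta$. If $s=1$ and $\mathcal A$ is skew-symmetric with zero row sums, then $\mathcal T=0$.*

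*Proof.* **The splitting.** Fix $x$ and $y$. For an $s\times s$ matrix $\Gamma$, put

$$\Gamma\langle i,j\rangle=y_i^T\Gamma x_j-y_j^T\Gamma x_i=y_i^T\Gamma(x_j-x_i)-(y_j-y_i)^T\Gamma x_i.$$

For a walk $\pi=(i_0,\dots,i_r)$, let $\Gamma\langle\pi\rangle$ be the sum of these expressions over its steps. Denote the increments along the walk by $\Delta x_t$ and $\Delta y_t$, and put $|x|_\pi=\sum_t|\Delta x_t|$. Then

$$\Gamma\langle\pi\rangle-\Gamma\langle i_0,i_r\rangle=\sum_{t<t'}\big(\Delta y_t^T\Gamma\Delta x_{t'}-\Delta y_{t'}^T\Gamma\Delta x_t\big).$$

Thus a walk can be replaced by its chord with error

$$|\Gamma\langle\pi\rangle-\Gamma\langle i_0,i_r\rangle|\le\|\Gamma\|\,|x|_\pi|y|_\pi.\tag{11}$$

Orient each edge $e=(i,j)\notin T$, and let $\gamma_e$ be the cycle formed by $e$ and the tree path from $j$ to $i$. Set

$$\Pi_e=\tfrac12(\mathcal A_{ij}+\mathcal A_{ji}),\qquad\Gamma_e=\tfrac12(\mathcal A_{ij}-\mathcal A_{ji}).$$

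Both have norm at most $w_e$. The contribution of $e$ to $(\mathcal Ax,y)$ is

$$y_i^T\Pi_ex_i+y_j^T\Pi_ex_j-(y_i-y_j)^T\Pi_e(x_i-x_j)+\Gamma_e\langle i,j\rangle.$$

Therefore $\mathcal T=\mathcal A-\mathcal C$ is tree-sparse if we define

$$(\mathcal Cx,y)=\sum_{e\notin T}\Big(\Gamma_e\langle\gamma_e\rangle-(y_i-y_j)^T\Pi_e(x_i-x_j)\Big).\tag{12}$$

In the scalar skew-symmetric case with zero row sums, $\Pi_e=0$, and $\mathcal T$ is also skew-symmetric with zero row sums. Removing leaves of $T$ one at a time shows that $\mathcal T=0$.

**The set $Z$.** Give each edge $e\notin T$ the mass $\operatorname{st}(e)$, and each edge $t\in T$ the mass

$$\operatorname{cg}(t)=\frac1{w_t}\sum_{e\notin T:\ t\in\gamma_e}w_e.$$

Each family of masses sums to at most $\Theta$. Let the mass of a vertex be the sum over its incident edges, so that the total vertex mass is at most $4\Theta$.

Traverse $T$ from the leaves upward. Whenever the remaining subtree at a vertex has mass greater than $k$, mark that vertex and remove the subtree. Let $Z$ be the closure of the marked set. Then $|Z|\le8\Theta/k$, and every component $Q$ of $T-Z$ has mass at most $k$. If $k\ge4\Theta$, then $Z$ is empty.

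**Replacing paths by chords.** Put $W=L+kL_T$. Cut $\gamma_e$ at its vertices in $Z$, and let $\pi_e$ be the arc containing $e$. If the cycle has at most one vertex in $Z$, then $\pi_e$ is the whole cycle and its chord contributes zero.

Every tree edge of $\pi_e$ touches a component $Q$ that contains an end of $e$. Let $\mathcal E_Q(x)$ be the Laplacian energy of the tree edges touching $Q$. These edge sets are disjoint for different $Q$. By the Cauchy–Schwarz inequality,

$$w_e|x|_{\pi_e}^2\le2w_e|x_i-x_j|^2+2\operatorname{st}(e)\sum_{Q:\ Q\cap e\ne\emptyset}\mathcal E_Q(x).$$

The bound on the mass of each $Q$ gives

$$\sum_{e\notin T}w_e|x|_{\pi_e}^2\le2\|x\|_W^2.\tag{13}$$

By (11), replacing every $\pi_e$ by its chord changes (12) by at most $2\|x\|_W\|y\|_W$.

Since $Z$ is closed, each remaining arc is a tree path $\psi$ between a vertex of $Z$ and its nearest proper ancestor in $Z$. There are at most $|Z|$ such paths, and they are edge-disjoint. Let $\Gamma_\psi$ be the signed sum of the $\Gamma_e$ for which $\psi$ is a remaining arc of $\gamma_e$. Then $\|\Gamma_\psi\|\le w_t\operatorname{cg}(t)$ for every $t\in\psi$.

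If $\psi$ has one edge, it equals its chord. Otherwise all its edges touch a single component $Q$, and

$$\|\Gamma_\psi\|\sum_{t\in\psi}\frac1{w_t}\le\sum_{t\in\psi}\operatorname{cg}(t)\le k.$$

By (11) and the Cauchy–Schwarz inequality, replacing these paths by chords causes an error of at most $k\|x\|_{L_T}\|y\|_{L_T}$. Dropping the terms with $\Pi_e$ causes an error of at most $\|x\|_L\|y\|_L$. The total error so far is at most $3\|x\|_W\|y\|_W$, and the remaining form is supported on $Z$.

**Fast application.** We keep the chords of the paths $\psi$ as they are. There may be $m$ chords of arcs $\pi_e$, so these need a further reduction. Give each the weight $w_e$, discard loops, and merge parallel chords by adding their weights and their consistently oriented coefficients. By (13), the resulting Laplacian satisfies $L'\preceq2W$.

Group these chords into $O(\log(2mU))$ classes, each with weights in an interval $[w,2w)$. In each class apply (G3), and repeat on the cut edges until none remain. This partitions the chords into expanders $X$, with each vertex in $\tilde O(1)$ of them.

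On $X$, replace $\Gamma\langle i,j\rangle$ by

$$\bar y^T\Gamma(x_j-x_i)-(y_j-y_i)^T\Gamma\bar x.$$

The difference is $\Gamma\langle i,j\rangle$ evaluated at $x-\bar x$ and $y-\bar y$. By (5), the sum of these differences over $X$ is bounded in absolute value by

$$2w\Big(\sum_i\deg_X(i)|x_i-\bar x|^2\Big)^{1/2}\Big(\sum_i\deg_X(i)|y_i-\bar y|^2\Big)^{1/2}\le4\phi^{-2}\|x\|_{L'_X}\|y\|_{L'_X},$$

where $L'_X$ is the part of $L'$ on $X$. The new terms sum to $\sum_{i\in X}(\bar y^TD_ix_i-y_i^TD_i\bar x)$ with precomputed blocks $D_i$. They can therefore be applied in $O(s^2)$ operations per vertex of $X$. This defines $\mathcal C^{(k)}$ and proves (10) with $\Lambda=3+8\phi^{-2}$.

Finally, the masses, the ends of the arcs, the matrices $\Gamma_\psi$ and $\mathcal T$ are all obtained from ancestor queries and subtree sums in time $\tilde O(s^2m)$. ∎

### 3.3 Proof of Theorem 1

Let $J$ be the least positive integer with $2^J\ge12J\Theta$, so that $2^J=\tilde O(m)$. Put

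$$\theta=\frac1{12J},\qquad\sigma=12\Lambda,\qquad W_\ell=L+2^\ell L_T.$$

Set $\mathcal C_0=\mathcal C$ and $\mathcal C_\ell=\mathcal C^{(2^\ell)}$ for $\ell\ge1$, so that $\mathcal C_J=0$. Set $\tilde L_0=L$ and $\tilde L_J=0$, and obtain the other $\tilde L_\ell$ from (G2) with $k=2^\ell$. Then

$$[\mathcal C-\mathcal C_\ell]_{W_\ell}\le\Lambda,\qquad[L-\tilde L_\ell]_{W_\ell}\le\theta,\qquad0\le\ell\le J.\tag{14}$$

For $\ell=J$, the second bound follows from $L\preceq\Theta L_T$.

Let $V_0=V$. For $\ell\ge1$, let $V_\ell$ be the closure of the root together with the supports of all $\mathcal C_j$ and $\tilde L_j$, $j\ge\ell$. These sets are nested, and $|V_\ell|=\tilde O(m2^{-\ell})$.

Join each nonroot vertex of $V_\ell$ to its nearest proper ancestor in $V_\ell$, with weight $(\sum_t1/w_t)^{-1}$, where the sum runs over the connecting path. This gives a tree $T_\ell$. By the series law for resistors,

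$$\|x\|_{L_{T_\ell}}^2=\min\{\|\hat x\|_{L_T}^2:\ \hat x=x\text{ on }V_\ell\}.\tag{15}$$

**The sequence of matrices.** Define

$$\mathcal A_\ell=\mathcal T+\mathcal C_\ell+\sigma\Big(\ell\tilde L_\ell+\sum_{j<\ell}2^jL_{T_j}\Big).$$

Then $\mathcal A_0=\mathcal A$ and $E_\ell=\sigma P_\ell+Y_\ell$, where

$$P_\ell=\tilde L_{\ell+1}+2^\ell L_{T_\ell},\qquad Y_\ell=\sigma\ell(\tilde L_{\ell+1}-\tilde L_\ell)+\mathcal C_{\ell+1}-\mathcal C_\ell.$$

Both matrices are supported on $V_\ell$. Since $W_{\ell+1}\preceq2W_\ell$, (14) gives

$$[Y_\ell]_{W_\ell}\le3\sigma J\theta+3\Lambda=\sigma/2.$$

For the minimizer $\hat x$ in (15), it also gives

$$\|x\|_{P_\ell}^2=\|\hat x\|_{\tilde L_{\ell+1}}^2+2^\ell\|\hat x\|_{L_T}^2\ge(1-2\theta)\|\hat x\|_{W_\ell}^2\ge\tfrac12\|\hat x\|_{W_\ell}^2.$$

Since $(Y_\ell x,y)=(Y_\ell\hat x,\hat y)$, we conclude that $[Y_\ell]_{\sigma P_\ell}\le1$. In the other direction, (14) and $L_{T_\ell}\preceq L_T$ imply

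$$P_\ell\preceq(1+2\theta)W_\ell\preceq4\cdot2^\ell L.$$

Apply (G4) to $P_\ell$ and put $G_\ell=2\sigma\hat P_\ell$, so that $\sigma P_\ell\preceq G_\ell\preceq3\sigma P_\ell$. Then

$$|((E_\ell-G_\ell)x,y)|\le\|x\|_{\sigma P_\ell}\|y\|_{\sigma P_\ell}+\|x\|_{G_\ell-\sigma P_\ell}\|y\|_{G_\ell-\sigma P_\ell}\le\|x\|_{G_\ell}\|y\|_{G_\ell}.$$

Together with (6), this proves (8) with $\rho=12\sigma\beta$. Lemma 1 now gives (7).

**The cost.** The last matrix is

$$\mathcal A_J=\mathcal T+\sigma\sum_{j<J}2^jL_{T_j}.$$

Its symmetric part is positive definite, so block Gaussian elimination is possible in any order. We eliminate $V_0\setminus V_1$, then $V_1\setminus V_2$, and so on, ending with the root.

Suppose that at stage $\ell$ the off-diagonal pattern lies in $\bigcup_{j\ge\ell}T_j$, as it does for $\ell=0$. The vertices to be eliminated meet only edges of $T_\ell$. First eliminate leaves outside $V_{\ell+1}$ repeatedly. Since $V_{\ell+1}$ is closed, all remaining vertices outside it have degree two. Eliminating them leaves only edges of $T_{\ell+1}$, so the hypothesis holds at the next stage.

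Every pivot thus has at most two neighbours. The factorization costs $O(s^3m)$, and its trailing factors on $V_\ell$ have $O(|V_\ell|)$ blocks. By Lemma 2, (G2) and (G4), we may take $c_\ell=\tilde O(s^2m2^{-\ell})$ in Lemma 1. Since $\nu=\tilde O(\beta)$ and $J=\tilde O(1)$, the stated costs follow. Only $\tilde O(1)$ randomized routines are called, so a union bound gives the probability statement. ∎

**Remark 2.** A nonsingular principal submatrix of an Eulerian Laplacian satisfies (6) with $s=1$ and $\beta=2$, when $w_e$ is the sum of the two opposite arc weights.

The linear dependence on $\beta$ would be hard to improve. Let $B$ have bounded entries and boundedly many nonzeros per row and column. Then

$$\begin{pmatrix}\epsilon I&B^T\\-B&\epsilon I\end{pmatrix}$$

satisfies (6) with $\beta=O(1/\epsilon)$. A smaller power of $\beta$ would therefore improve on the conjugate gradient bound $\tilde O(m/\epsilon)$ for all such matrices $B^TB+\epsilon^2I$.

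## 4 Application to Finite-Element Systems

We use the meshes of Section 2.1. Constants now depend only on $d$, the number of fields and the shape regularity, and $\tilde O$ hides powers of $\log(Nh/h_{\min})$. The assembled matrix and the bounds on the coefficients are given.

### 4.1 General Coupled Systems

**Corollary 1.** *Consider $s$ continuous $\mathbb P_1$ fields, each vanishing on a prescribed set of vertices, and the form*

$$(\mathcal Ax,y)=(\mathsf A\nabla x,\nabla y)+(\mathsf B\nabla x,y)+(x,\mathsf B'\nabla y)+\sum_iy_i^T\mathsf C_ix_i.$$

*Suppose that the coefficients are measurable, that $\mathcal H$ is positive definite, and that for some $\beta\ge1$,*

$$\|\mathsf A\|_\infty+h\|\mathsf B\|_\infty+h\|\mathsf B'\|_\infty\le\beta,\qquad(\mathcal Ax,x)\ge\|\nabla x\|^2.$$

*Then, with high probability, a preconditioner satisfying (7) is constructed in time $\tilde O(N)$ and applied in time $\tilde O(\beta N)$.*

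*Proof.* Use the edge graph of the mesh, for which $m=O(N)$, with weights

$$w_e=C\beta\sum_{\omega\supset e}h_\omega^{d-2}.$$

Scaling on each element gives $\|\mathcal A_{ij}\|\le w_e$ for large enough $C$. Since $|x_i-x_j|\le h_\omega|\nabla x|$ on $\omega$, we also have $\|x\|_L^2\le C'\beta\|\nabla x\|^2$.

To have $s$ unknowns at every vertex, add a decoupled unknown for each Dirichlet value at vertex $i$, with diagonal entry $d_i=\sum_{e\ni i}w_e$. If $x'$ and $x''$ are the original and added parts of a vector, then

$$\|x'+x''\|_L^2\le2C'\beta(\mathcal Ax',x')+4\sum_id_i|x_i''|^2.$$

The extended matrix therefore satisfies (6) with constant $O(\beta)$. Apply Theorem 1 with zero right-hand side in the added equations, and discard the added unknowns. ∎

**Remark 3.** Consider the Oseen equations with no-slip conditions, viscosity at most $h$, and any measurable wind of size at most one, written in skew-symmetric form. Add the first-order stabilization $h(\nabla\boldsymbol u,\nabla\boldsymbol v)+h(\nabla p,\nabla q)$ and fix the pressure at one vertex. After division by $h$, Corollary 1 applies with $\beta=O(1)$, uniformly in the domain, the wind and the viscosity.

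### 4.2 Multiple-Network Poroelasticity

**Theorem 2.** *Let $\mathcal A$ be given by (4), under the assumptions of Section 2.1. Suppose that one of the following holds.*

*(a) There are constants $k_a\ge\eta h^2$ such that $k_aI\preceq\tau K_a+\eta h^2I\preceq\kappa k_aI$.*

*(b) The tensors $\boldsymbol\alpha_a$ are constant, the $K_a\ge0$ are scalar, and $(c_{ab})$ is diagonal.*

*Then, with high probability, a preconditioner satisfying (7) is constructed in time $\tilde O(N)$ and applied in time*

$$\tilde O\big((\kappa+\delta^{-1/2})N\big).$$

*The bound has no further dependence on the domain, the time step or the coefficients.*

*Proof.* **Case (a).** Use the unknowns $\sqrt\mu\,\boldsymbol u$ and $\sqrt{k_a}\,p_a$. Korn's inequality $2\|\varepsilon(\boldsymbol u)\|^2\ge\|\nabla\boldsymbol u\|^2$ holds on $\boldsymbol H_0^1(\Omega)$ for every domain. Hence $(\mathcal Ax,x)\ge\|\nabla x\|^2$. The second-order coefficients are $O(\kappa)$, and the first-order coefficients are at most $C(\mu k_a)^{-1/2}\le C\delta^{-1/2}h^{-1}$. Corollary 1 applies.

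**Case (b).** Condition (6) need not hold uniformly here, so we use Lemmas 1 and 2 directly. Take the unknowns $\sqrt\mu\,\boldsymbol u$ and $\sqrt\eta\,hp_a$, and write $\mathcal A=\mathcal H+\mathcal N$.

Replace the elasticity block by the vector Laplacian. Then replace each element stiffness matrix by an equivalent graph Laplacian, as in [4]. Each $S_i$ is diagonally dominant with nonpositive off-diagonal entries. We thus obtain a graph Laplacian $\mathcal L$ on the scalar unknowns, with one additional vertex held at zero, such that

$$\mathcal L\preceq\mathcal H\preceq C\kappa\mathcal L,\qquad\|\nabla x\|^2\le C\|x\|_{\mathcal L}^2.$$

The skew part $\mathcal N$ is a combination of boundedly many forms $h^{-1}(v,\partial q)$, with coefficients $O(\delta^{-1/2})$. Here $\partial$ is a coordinate derivative, $v\in H_0^1$ is a displacement component and $q$ is a pressure. In the nodal basis $\{\varphi_i\}$ of the whole mesh, such a form equals $v^TFq$, where

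$$F_{ij}=\frac1{2h}\big[(\varphi_i,\partial\varphi_j)-(\varphi_j,\partial\varphi_i)\big].$$

This matrix is skew-symmetric, and its row sums vanish at interior vertices.

Glue a second copy of the mesh graph to the first along the boundary vertices, and place $-F$ on that copy. The resulting matrix has zero row sums everywhere. Extend $v$ to the copy by zero and $q$ by reflection. This preserves the form and at most doubles the graph energies.

Apply Lemma 2 to the doubled matrix, with $w_e=C\sum_{\omega\supset e}h_\omega^{d-2}$ and $k=2^\ell$. Its tree-sparse part is zero. Summing over the forms, we obtain matrices $\mathcal N_1,\dots,\mathcal N_J$ with $2^J=\tilde O(N)$ and

$$[\mathcal N-\mathcal N_\ell]_{\mathcal L}\le C\Lambda\delta^{-1/2}2^\ell,\qquad\mathcal N_J=0.$$

Let $I_0$ contain all unknowns, and let $I_\ell$ be the union of the supports of $\mathcal N_j$, $j\ge\ell$. Both $|I_\ell|$ and the cost of applying $\mathcal N_\ell$ are $\tilde O(N2^{-\ell})$.

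Use (G5), with accuracy $1/(4J)$, to eliminate the sets $I_\ell\setminus I_{\ell+1}$ in turn, always retaining the additional vertex. After rescaling, we obtain an upper triangular $R$ with

$$\tfrac12\mathcal L\preceq R^TR\preceq\mathcal L,$$

whose trailing block on $I_\ell$ has $\tilde O(N2^{-\ell})$ nonzeros.

Let $Q_\ell$ be the coordinate projection onto $I_\ell$. Then $\|Q_\ell Rx\|$ is the minimum of $\|R\hat x\|$ over all $\hat x$ that agree with $x$ on $I_\ell$. Hence $[X]_{R^TQ_\ell R}=[X]_{R^TR}$ for every $X$ supported on $I_\ell$. Define

$$G_\ell=\rho\,2^\ell R^TQ_\ell R,\qquad\mathcal A_0=\mathcal A,\qquad\mathcal A_\ell=\mathcal N_\ell+\sum_{j<\ell}G_j\quad(\ell\ge1).$$

We have $E_0-G_0=\mathcal N_1-\mathcal N-\mathcal H$, and $E_\ell-G_\ell=\mathcal N_{\ell+1}-\mathcal N_\ell$ for $\ell\ge1$. Thus (8) holds with $\rho=C(\kappa+\Lambda\delta^{-1/2})$ for large enough $C$. Finally, $\mathcal A_J=R^TDR$ with $D$ positive diagonal. Lemma 1 applies with $c_\ell=\tilde O(N2^{-\ell})$ and completes the proof. ∎

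**Remark 4.** Case (a) allows arbitrary measurable Biot tensors satisfying (3), including singular ones, and storage and transfer terms of any size. Its condition holds for all constant scalar $K_a$ and all $\tau$.

For isotropic elasticity with $\lambda\ge0$, one has $\kappa=1+d\lambda/(2\mu)$ in (3), so the bound grows with $\lambda/\mu$. This can be avoided by a mixed discretization that treats $p_0=-\lambda\operatorname{div}\boldsymbol u$ as another stabilized network, with $\boldsymbol\alpha_0=I$, $K_0=0$ and $c_{00}=1/\lambda$. Then $\mathbb C\varepsilon=2\mu\varepsilon$, and Theorem 2 is uniform in $\lambda>0$, which may also vary in space.

## 5 Conclusions

A block system with positive definite symmetric part and fixed block size can be solved in nearly linear time whenever its dissipation controls its off-diagonal blocks, in the sense of (6) with bounded $\beta$. First-order stabilization supplies this control on each element. For the systems of Section 4, robust preconditioning therefore needs neither an inf-sup condition nor an approximation of a pressure Schur complement.

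These are complexity results in exact arithmetic. The logarithmic factors are large, and we have not tested the method numerically. Theorem 2 gives no uniform bound for unbounded shear contrast, for locally scaled stabilization on strongly graded meshes, or for rough Biot tensors combined with unbounded permeability contrast.

## References

1. I. Abraham, O. Neiman. Using petal-decompositions to build a low stretch spanning tree. STOC, 2012.
2. J. H. Adler, F. J. Gaspar, X. Hu, C. Rodrigo, L. T. Zikatanov. Robust block preconditioners for Biot's model. arXiv:1705.08842.
3. J. H. Adler, F. J. Gaspar, X. Hu, P. Ohm, C. Rodrigo, L. T. Zikatanov. Robust preconditioners for a new stabilized discretization of the poroelastic equations. arXiv:1905.10353.
4. E. G. Boman, B. Hendrickson, S. Vavasis. Solving elliptic finite element systems in near-linear time with support preconditioners. *SIAM J. Numer. Anal.* 46, 2008.
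5. F. Brezzi, J. Pitkäranta. On the stabilization of finite element approximations of the Stokes equations. In *Efficient Solutions of Elliptic Systems*, Vieweg, 1984.
6. M. B. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A. B. Rao, A. Sidford. Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. FOCS, 2018.
7. D. Durfee, R. Kyng, J. Peebles, A. B. Rao, S. Sachdeva. Sampling random spanning trees faster than matrix multiplication. STOC, 2017. arXiv:1611.07451.
8. Q. Hong, J. Kraus, M. Lymbery, F. Philo. Conservative discretizations and parameter-robust preconditioners for Biot and multiple-network flux-based poroelasticity models. *Numer. Linear Algebra Appl.* 26, 2019.
9. I. Koutis, G. L. Miller, R. Peng. Approaching optimality for solving SDD linear systems. *SIAM J. Comput.* 43, 2014.
10. R. Kyng, Y. T. Lee, R. Peng, S. Sachdeva, D. A. Spielman. Sparsified Cholesky and multigrid solvers for connection Laplacians. STOC, 2016.
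11. R. Kyng, S. Meierhans, M. Probst Gutenberg. Derandomizing directed random walks in almost-linear time. FOCS, 2022. arXiv:2208.10959.
12. R. Kyng, S. Sachdeva. Approximate Gaussian elimination for Laplacians: fast, sparse, and simple. FOCS, 2016.
13. R. Kyng, P. Zhang. Hardness results for structured linear systems. FOCS, 2017.
14. J. J. Lee, K.-A. Mardal, R. Winther. Parameter-robust discretization and preconditioning of Biot's consolidation model. *SIAM J. Sci. Comput.* 39, 2017.
15. D. Loghin, A. J. Wathen. Analysis of preconditioners for saddle-point problems. *SIAM J. Sci. Comput.* 25, 2004.
16. G. Lan, Y. Ouyang. Mirror-prox sliding methods for solving a class of monotone variational inequalities. Preprint, 2021.
17. K.-A. Mardal, R. Winther. Preconditioning discretizations of systems of partial differential equations. *Numer. Linear Algebra Appl.* 18, 2011.
18. A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM J. Optim.* 15, 2004.
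19. Y. Notay. A new algebraic multigrid approach for Stokes problems. *Numer. Math.* 132, 2016.
20. C. Rodrigo, F. J. Gaspar, X. Hu, L. T. Zikatanov. Stability and monotonicity for some discretizations of the Biot's consolidation model. *Comput. Methods Appl. Mech. Engrg.* 298, 2016.
21. T. Saranurak, D. Wang. Expander decomposition and pruning: faster, stronger, and simpler. SODA, 2019.
22. D. A. Spielman, N. Srivastava. Graph sparsification by effective resistances. *SIAM J. Comput.* 40, 2011.
23. D. A. Spielman, S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM J. Matrix Anal. Appl.* 35, 2014.
24. P. Tseng. A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.* 38, 2000.
25. Q. Xin, Y. Xie, C.-S. Zhang, S. Gong, J. Xu. Uniform inf-sup norm equivalence and robust operator preconditioning for Stokes flow in tight domains with periodic pillars. arXiv:2609.06999.
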